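# EXACT CONDITIONS FOR MOSCO STABILITY OF PROXIMAL MAPPINGS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $\varphi$ be proper lower semicontinuous convex functions on a reflexive Banach space. We determine when the set $\operatorname{Prox}^f_\varphi(\xi)=[\partial(\varphi+f)]^{-1}(\xi)$ is weakly stable, with convergent optimal values, under all Mosco approximations of $\varphi$ and all norm approximations of $\xi$. This happens if and only if $0\in\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}f)$, $\xi\in\operatorname{int}(\operatorname{dom}\varphi^*+\operatorname{dom}f^*)$, and each of $\operatorname{dom}f$ and $\operatorname{dom}f^*$ acquires interior points when a suitable finite dimensional subspace is added to it. Otherwise, some Mosco approximation of $\varphi$ has no proximal points at $\xi$. We also give exact criteria for Mosco convergent kernels $f_n$ and for strong convergence. If $f$ is Legendre and $\operatorname{dom}\varphi$ meets $\operatorname{int}\operatorname{dom}f$, then weak stability holds wherever the proximal point exists, and strong stability is equivalent to total convexity of $f$ at that point.

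*Mathematics Subject Classification.* Primary 52A41, 49J45; Secondary 49K40, 90C31.

*Key words and phrases.* Almost coercive sequence, Fenchel duality, Legendre function, Mosco convergence, proximal mapping, total convexity.

## 1. Preliminaries

Throughout, $X$ is a real reflexive Banach space with closed unit ball $B$ and dual $X^*$. Both norms are written $\|\cdot\|$. We write $\Gamma(X)$ for the class of proper, lower semicontinuous, convex functions on $X$, $g^*$ for the Fenchel conjugate of $g$, and $\iota_C$ for the indicator function of a set $C$. For $f,\varphi\in\Gamma(X)$ and $\xi\in X^*$, put

$$m^f_\varphi(\xi)=\inf\{\varphi(x)+f(x)-\langle\xi,x\rangle:x\in X\}\in[-\infty,+\infty]\tag{1.1}$$

and

$$\operatorname{Prox}^f_\varphi(\xi)=[\partial(\varphi+f)]^{-1}(\xi).\tag{1.2}$$

The set (1.2) consists of the minimizers in (1.1) when the infimum is finite, and is empty otherwise. We call $\operatorname{Prox}^f_\varphi$ the *proximal mapping* of $\varphi$ with *kernel* $f$. The corresponding envelope is $\operatorname{Env}^f_\varphi(\xi)=f^*(\xi)+m^f_\varphi(\xi)$, for $\xi\in\operatorname{dom}f^*$.

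The most familiar kernels are the Legendre functions of [4]. For such an $f$, the set $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$ is nonempty, and $f$ is Gâteaux differentiable and strictly convex on it. The conjugate $f^*$ is Legendre too, and $\nabla f^*=(\nabla f)^{-1}$. For $x\in\operatorname{int}\operatorname{dom}f$, the Bregman distance and the modulus of total convexity are

$$D^f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad \nu_f(x,t)=\inf_{\|y-x\|=t}D^f(y,x).\tag{1.3}$$

One says that $f$ is *totally convex at* $x$ if $\nu_f(x,t)>0$ for all $t>0$. We assume the Legendre property only where it is explicitly mentioned.

A sequence $\{g_n\}$ *converges to $g$ in the sense of Mosco*, written $g_n\xrightarrow{M}g$, when:

(M1) $\liminf_k g_{n_k}(x_k)\ge g(x)$ whenever $n_1<n_2<\cdots$ and $x_k\rightharpoonup x$;

(M2) each $u\in X$ is the strong limit of a sequence $\{u_n\}$ with $g_n(u_n)\to g(u)$.

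Given (M1), it suffices in (M2) to obtain $\limsup_n g_n(u_n)\le g(u)$ for $u\in\operatorname{dom}g$. Sequences need only be defined for large indices.

We use two classical theorems. The first is due to Mosco [14]: *for $g_n,g\in\Gamma(X)$, one has $g_n\xrightarrow{M}g$ if and only if $g_n^*\xrightarrow{M}g^*$.* In that case every $\eta\in\operatorname{dom}g^*$ admits a sequence $\{\eta_n\}$ with

$$\eta_n\to\eta,\qquad g_n^*(\eta_n)\to g^*(\eta),\qquad g_n\ge\langle\eta_n,\cdot\rangle-g_n^*(\eta_n).\tag{1.4}$$

Hence there is $C>0$ such that, for all large $n$,

$$g_n\ge-C(1+\|\cdot\|)\quad\text{and}\quad g\ge-C(1+\|\cdot\|).\tag{1.5}$$

It also follows from (1.4) that, if $n_1<n_2<\cdots$, $t_k\to+\infty$ and $x_k/t_k\rightharpoonup e$, then

$$\liminf_k g_{n_k}(x_k)/t_k\ge\langle\eta,e\rangle,\qquad\forall\eta\in\operatorname{dom}g^*.\tag{1.6}$$

The second is the duality theorem of Attouch and Brezis [1]: *if $0\in\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}f)$, then $\partial(\varphi+f)=\partial\varphi+\partial f$ and, for every $\xi\in X^*$,*

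$$m^f_\varphi(\xi)=-m^{f^*}_\psi(0),\qquad\text{where }\psi=\varphi^*(\xi-\cdot).\tag{1.7}$$

The problem studied here is to identify all triples $(f,\varphi,\xi)$ at which (1.1) and (1.2) are stable when $\varphi_n\xrightarrow{M}\varphi$ and $\xi_n\to\xi$. Results for metric, generalized and Bregman projections were given in [16], [10] and [15], respectively.

Butnariu and Resmerita [8, Theorem 2.1] treated Legendre kernels. They assumed that $\xi\in\operatorname{int}\operatorname{dom}f^*$, that the domains of $\varphi$ and $\varphi_n$ meet $\operatorname{int}\operatorname{dom}f$, and that $\{\varphi_n\}$ is uniformly bounded below. They obtained weak convergence of the proximal points and convergence of the envelopes in three cases: $\{\xi_n\}$ is constant, $f$ is strongly coercive, or $f$ is uniformly convex on bounded sets. They also showed that total convexity makes the convergence strong. Butnariu, Resmerita and Sabach [9] later proved stability for coercive Legendre $f$ when $\{\varphi_n^*(\xi_n)\}$ is bounded above.

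Closely related are the sufficient conditions for convergence of sums of convex functions, given in [13] in finite dimensions and in [2], [11] in normed spaces. For the finer epi-distance topology, Beer and Lucchetti [5] showed that well-posedness is the minimal condition for strong convergence of approximate minimizers.

Theorem 2.1 below gives necessary and sufficient conditions for Mosco stability. Its kernels are arbitrary members of $\Gamma(X)$ and may themselves vary. The sufficiency proof follows the classical route through equi-coercivity, with a recession argument of the kind used in [3]. The identification of the exact conditions and the proofs of their necessity are, to our knowledge, new. In Section 3 we put the conditions in geometric form, strengthen the results of [8] and [9], and characterize the preservation of Mosco convergence under addition.

## 2. Characterization of Mosco stability

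We call a sequence $\{g_n\}\subset\Gamma(X)$ *almost coercive* if there are a closed subspace $Y$ of finite codimension and a number $c\ge1$ such that, for all large $n$,

$$g_n(x)+c\,(1+\operatorname{dist}(x,Y))\ge\|x\|/c,\qquad\forall x\in X.\tag{2.1}$$

The same definition applies in $X^*$.

Fix $f,f_n,\varphi\in\Gamma(X)$ and $\xi\in X^*$. An *approximation* is a sequence $\{(\varphi_n,\xi_n)\}\subset\Gamma(X)\times X^*$ with $\varphi_n\xrightarrow{M}\varphi$ and $\xi_n\to\xi$. We abbreviate

$$m=m^f_\varphi(\xi),\quad P=\operatorname{Prox}^f_\varphi(\xi),\quad m_n=m^{f_n}_{\varphi_n}(\xi_n),\quad P_n=\operatorname{Prox}^{f_n}_{\varphi_n}(\xi_n).$$

A *proximal sequence* is a sequence $\{x_n\}$ such that, for some approximation, $x_n\in P_n$ for all large $n$. The two conditions that govern stability are:

(A) $\{f_n\}$ is almost coercive and $\xi\in\operatorname{int}(\operatorname{dom}\varphi^*+\operatorname{dom}f^*)$;

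(A′) $\{f_n^*\}$ is almost coercive and $0\in\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}f)$.

**Theorem 2.1.** *Let $f,f_n,\varphi\in\Gamma(X)$ with $f_n\xrightarrow{M}f$, and let $\xi\in X^*$. The following statements are equivalent.*

(a) *Conditions* (A) *and* (A′) *hold.*

(b) *The set $P$ is nonempty. For every approximation, $m_n\to m$ and $P_n\ne\varnothing$ for large $n$. Every proximal sequence is bounded and has all its weak cluster points in $P$.*

(c) *For every approximation with $\xi_n\equiv\xi$, both $\liminf_n m_n$ and $\limsup_n m_n$ are finite.*

*If $f_n\equiv f$, they are also equivalent to:*

(d) *For every approximation with $\xi_n\equiv\xi$, one has $P_n\neq\varnothing$ for large $n$.*

*Moreover, when* (a) *holds, all proximal sequences are relatively norm compact if and only if*

(K) *$y_k\to x$ whenever $n_1<n_2<\cdots$, $y_k\rightharpoonup x\in P$ and $f_{n_k}(y_k)\to f(x)$.*

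Thus, for a fixed kernel, mere solvability of the approximating problems forces stability. If $P$ is a singleton, then (b) gives weak convergence of all proximal sequences, and (K) is the exact condition for their strong convergence. Condition (K) is a local version of the Kadec property of convex functions (cf. [6]).

The proof is divided into five lemmas, in which the hypotheses of the theorem are in force. Two observations will be used repeatedly.

First, if $\chi_k\xrightarrow{M}\varphi$ and $n_1<n_2<\cdots$, we obtain an approximation by setting $\xi_n\equiv\xi$, $\varphi_{n_k}=\chi_k$, and $\varphi_n=\varphi$ for the other indices. We call it the *induced* approximation.

Second, the function $\psi$ in (1.7) satisfies $\psi^*(-x)=\varphi(x)-\langle\xi,x\rangle$. Consequently, passing from $(f_n,f,\varphi,\xi)$ to the *dual data* $(f_n^*,f^*,\psi,0)$ interchanges (A) and (A′).

**Lemma 2.2.** *Assume* (A). *For every approximation there is $c\ge1$ such that, for all large $n$,*

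$$\varphi_n(y)+f_n(x)-\langle\xi_n,x\rangle+c\,(1+\|x-y\|)\ge\|x\|/c,\qquad\forall x,y\in X.\tag{2.2}$$

*The same inequality holds for $(f,\varphi,\xi)$. Furthermore, $\liminf_n m_n\ge m>-\infty$, and the equality* (1.7) *holds for $(f,\varphi,\xi)$ and, when $n$ is large, for $(f_n,\varphi_n,\xi_n)$.*

*Proof of Lemma 2.2.* If no such $c$ exists, there are $n_1<n_2<\cdots$ and $x_k,y_k\in X$ with

$$\varphi_{n_k}(y_k)+f_{n_k}(x_k)-\langle\xi_{n_k},x_k\rangle+k(1+\|x_k-y_k\|)<\|x_k\|/k.\tag{2.3}$$

Put $t_k=\|x_k\|$. By (1.5), there is a constant $C$ such that, for large $k$, the first three terms add up to at least $-C(1+t_k+\|x_k-y_k\|)$. Therefore

$$(k-C)(1+\|x_k-y_k\|)\le(C+1)t_k,$$

so $t_k\to\infty$ and $\|x_k-y_k\|/t_k\to0$. After passing to a subsequence, $x_k/t_k$ and $y_k/t_k$ have a common weak limit $e$. Dividing (2.3) by $t_k$ gives

$$\limsup_k\big[\varphi_{n_k}(y_k)+f_{n_k}(x_k)\big]/t_k\le\langle\xi,e\rangle.\tag{2.4}$$

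By (1.6), $\langle\eta+\zeta-\xi,e\rangle\le0$ for all $\eta\in\operatorname{dom}\varphi^*$ and $\zeta\in\operatorname{dom}f^*$. The interiority condition in (A) forces $e=0$.

Let $Y$ be the subspace in (2.1) for $\{f_n\}$. Since $X/Y$ is finite dimensional, $\operatorname{dist}(x_k/t_k,Y)\to0$, and hence $\liminf_k f_{n_k}(x_k)/t_k>0$. Also, $\liminf_k\varphi_{n_k}(y_k)/t_k\ge0$ by (1.6). This contradicts (2.4) and proves (2.2).

By (M2), inequality (2.2) passes to $(f,\varphi,\xi)$. In particular, $m\ge-c$. Suppose that $\liminf_n m_n<\alpha\in\mathbb R$. Along a subsequence there are points at which $\varphi_n+f_n-\langle\xi_n,\cdot\rangle$ is smaller than $\alpha$. They are bounded, by (2.2) with $y=x$. Applying (M1) to a weakly convergent subsequence gives $m\le\alpha$. Thus $\liminf_n m_n\ge m$.

Finally, consider the convex function

$$p(u)=\inf_x\{\varphi(x+u)+f(x)-\langle\xi,x\rangle\}.$$

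It satisfies $p(u)\ge-c(1+\|u\|)$ and is finite on $\operatorname{dom}\varphi-\operatorname{dom}f$, so it is proper. If $u_k\to u$ and $p(u_k)<\alpha$, points $x_k$ witnessing these inequalities are bounded by the limit form of (2.2). A weak cluster point of them shows that $p(u)\le\alpha$. Hence $p\in\Gamma(X)$. Direct calculation gives $p^*(\eta)=\varphi^*(\eta)+f^*(\xi-\eta)$, so the identity $p(0)=p^{**}(0)$ is (1.7). The same argument applies to $(f_n,\varphi_n,\xi_n)$ whenever (2.2) holds. □

Applying this lemma to the dual data supplies the opposite estimate.

**Lemma 2.3.** *If* (A′) *holds, then $\limsup_n m_n\le m<+\infty$ for every approximation. If* (a) *holds, then so does* (b), *and $f_{n_k}(x_{n_k})\to f(x)$ whenever a subsequence $\{x_{n_k}\}$ of a proximal sequence converges weakly to $x$.*

*Proof of Lemma 2.3.* By Mosco's theorem, $\psi_n:=\varphi_n^*(\xi_n-\cdot)\xrightarrow{M}\psi$. Under (A′), Lemma 2.2 applies to the dual data and the approximation $(\psi_n,0)$. Since $\psi_n^*(-x)=\varphi_n(x)-\langle\xi_n,x\rangle$, its last assertion gives $m^{f^*}_\psi(0)=-m$ and, for large $n$, $m^{f_n^*}_{\psi_n}(0)=-m_n$. Hence $\liminf_n(-m_n)\ge-m>-\infty$, which is the first claim.

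Under (a) we therefore have $m_n\to m\in\mathbb R$. By Lemma 2.2, the functions being minimized are coercive, both in the limit and for large $n$. So $P$ and, for large $n$, $P_n$ are nonempty, and $\|x_n\|\le c(m_n+c)$ for $x_n\in P_n$. If $x_{n_k}\rightharpoonup x$, then (M1) yields

$$m\le\varphi(x)+f(x)-\langle\xi,x\rangle\le\liminf_k\varphi_{n_k}(x_{n_k})+\limsup_k f_{n_k}(x_{n_k})-\langle\xi,x\rangle\le\lim_k m_{n_k}=m.$$

Thus $x\in P$ and $\limsup_k f_{n_k}(x_{n_k})=f(x)$. Together with (M1), this finishes the proof. □

We turn to necessity. The next lemma produces affine subspaces that come close to every point, but on large bounded parts of which the kernels are large. Its selection procedure adapts Mazur's construction of basic sequences (see [12, Section 1.a]).

**Lemma 2.4.** *Suppose that $\{f_n^*\}$ is not almost coercive. Then there are indices $n_1<n_2<\cdots$, closed affine subspaces $H_k$, and closed convex sets $V_k$ with $0\in V_k\subset B$, such that:*

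(i) *$f_{n_j}(y)>j^2$ whenever $y\in H_k\cap kB$ and $j\ge k$;*

(ii) *every sequence $\{v_k\}$ with $v_k\in V_k$ converges weakly to $0$;*

(iii) *for each $x\in X$ there is a sequence $v_k\to0$ with $v_k\in V_k$ and $x+v_k\in H_k$ for large $k$.*

*Proof of Lemma 2.4.* Let $G\subset X$ be finite and let $\varepsilon,R>0$. We claim that, for arbitrarily large $n$, there is a unit vector $e\in G^\perp$ such that $\langle e,x\rangle<\varepsilon$ whenever $\|x\|\le R$ and $f_n(x)\le R$.

Indeed, the failure of (2.1) for $Y=G^\perp$ provides $l_1<l_2<\cdots$ and $\zeta_i\in X^*$ with

$$f_{l_i}^*(\zeta_i)+i\,(1+\operatorname{dist}(\zeta_i,G^\perp))<\|\zeta_i\|/i.$$

Applying (1.5) to the conjugates, we get $(i-C)(1+\operatorname{dist}(\zeta_i,G^\perp))\le(C+1)\|\zeta_i\|$ for large $i$. Hence $\|\zeta_i\|\to\infty$, and there are unit vectors $a_i\in G^\perp$ with $\delta_i:=\big\|a_i-\zeta_i/\|\zeta_i\|\big\|\to0$. If $\|x\|\le R$ and $f_{l_i}(x)\le R$, Fenchel's inequality gives

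$$\langle a_i,x\rangle\le R\delta_i+R/\|\zeta_i\|+1/i.$$

The right hand side tends to zero, which proves the claim.

Say that a subset $S$ of the dual unit ball *norms* a subspace $M$ if $\|z\|\le2\sup_{s\in S}|\langle s,z\rangle|$ for all $z\in M$. Every finite dimensional subspace is normed by a finite set. We construct increasing finite subsets $F_k$ and $G_k$ of the unit balls of $X^*$ and $X$, respectively, starting with $F_1=\{0\}$, $G_1=\{0\}$ and $n_0=0$. Given $F_k$ and $G_k$, use the claim to choose $n_k>n_{k-1}$ and a unit vector $e_k\in G_k^\perp$ such that

$$\|x\|\le k^2,\quad f_{n_k}(x)\le k^2\quad\Longrightarrow\quad\langle e_k,x\rangle<2^{-k}.\tag{2.5}$$

Then choose $F_{k+1}\supset F_k\cup\{e_k\}$ norming $\operatorname{span}G_k$, and $G_{k+1}\supset G_k$ norming $\operatorname{span}F_{k+1}$.

Let $E$ and $Z$ be the closed linear spans of $\bigcup_kF_k$ and $\bigcup_kG_k$, respectively. Then $\bigcup_kG_k$ norms $E$, and $\bigcup_kF_k$ norms $Z$. The space $E_k=\operatorname{span}\{e_j:j\ge k\}$ annihilates $G_k$, while $G_k$ norms $\operatorname{span}F_k$. Therefore

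$$\|a\|\le2\|a+e\|,\qquad\|e\|\le3\|a+e\|,\qquad\forall a\in\operatorname{span}F_k,\ e\in E_k.\tag{2.6}$$

In particular, the initial partial sums of a finite combination $e=\sum_j\alpha_je_j$ have norm at most $2\|e\|$, so $|\alpha_j|\le4\|e\|$. The functional $e\mapsto\sum_j2^{-j}\alpha_j$ is thus well defined and bounded. By the Hahn–Banach theorem and reflexivity, there is $w\in X$ with $\langle e_j,w\rangle=2^{-j}$ for all $j$. Define

$$H_k=\{y\in X:\langle e_j,y\rangle=2^{-j}\ \ \forall j\ge k\},\qquad V_k=\{v\in Z\cap B:\langle a,v\rangle=0\ \ \forall a\in F_k\}.$$

Property (i) follows from (2.5). A weak cluster point of a sequence $v_k\in V_k$ lies in $Z$ and is annihilated by $\bigcup_kF_k$, so it is zero. This proves (ii).

In the same way, every bounded sequence whose $k$-th term lies in $E_k$ is weakly null. Hence, for fixed $x\in X$,

$$\rho_k:=\sup\{|\langle e,w-x\rangle|:e\in E_k,\ \|e\|\le1\}\to0.$$

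On $\operatorname{span}F_k\oplus E_k$ define $\ell_k(a+e)=\langle e,w-x\rangle$. By (2.6), and because $Z\cap B$ norms $E$, we have

$$|\ell_k(b)|\le3\rho_k\|b\|\le6\rho_k\|b|_Z\|.$$

We may therefore regard $\ell_k$ as a functional of norm at most $6\rho_k$ on a subspace of $Z^*$. Since $Z$ is reflexive, a Hahn–Banach extension of $\ell_k$ is given by some $v_k\in Z$ with $\|v_k\|\le6\rho_k$. This vector is annihilated by $F_k$, and $\langle e_j,x+v_k\rangle=\langle e_j,w\rangle$ for $j\ge k$. This proves (iii). □

**Lemma 2.5.** *If* (A′) *fails, there are $n_1<n_2<\cdots$ and $\chi_k\in\Gamma(X)$, with bounded domains, such that $\chi_k\xrightarrow{M}\varphi$ and $m^{f_{n_k}}_{\chi_k}(\xi)\to+\infty$. If* (A) *fails, there are $n_1<n_2<\cdots$ and $\theta_k\in\Gamma(X)$ such that $\theta_k\xrightarrow{M}\varphi$ and $m^{f_{n_k}}_{\theta_k}(\xi)\to-\infty$. When $f_n\equiv f$, these values can be taken identically equal to $+\infty$ and $-\infty$, respectively.*

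*Proof of Lemma 2.5.* Suppose first that $0\notin\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}f)$. Choose $w_k\to0$ outside $\operatorname{dom}f-\operatorname{dom}\varphi$, and put $\chi_k=\varphi(\cdot-w_k)+\iota_{kB}$. These functions are proper for large $k$ and converge to $\varphi$ in the sense of Mosco. Their domains miss $\operatorname{dom}f$, so $m^f_{\chi_k}(\xi)=+\infty$.

For fixed $k$ we have $m^{f_n}_{\chi_k}(\xi)\to+\infty$ as $n\to\infty$. Otherwise, (M1) and the weak compactness of $kB$ would produce a point of $\operatorname{dom}\chi_k\cap\operatorname{dom}f$. It remains to choose increasing indices $n_k$ with $m^{f_{n_k}}_{\chi_k}(\xi)\ge k$.

Suppose next that $\{f_n^*\}$ is not almost coercive. With the objects of Lemma 2.4, define

$$\chi_k(y)=\iota_{H_k\cap kB}(y)+\min_{v\in V_k}\varphi(y-v).$$

Since $V_k$ is convex and weakly compact, the minimum is attained and $\chi_k$ is convex and lower semicontinuous. Property (ii) and the weak lower semicontinuity of $\varphi$ give (M1). For $x\in\operatorname{dom}\varphi$, property (iii) gives $\chi_k(x+v_k)\le\varphi(x)$ for large $k$. Hence $\chi_k$ is eventually proper and $\chi_k\xrightarrow{M}\varphi$. By (i) and (1.5),

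$$m^{f_{n_k}}_{\chi_k}(\xi)\ge k^2-C(k+2)-k\|\xi\|\to+\infty.$$

If $f_n\equiv f$, then (i) shows that $f=+\infty$ on $H_k\cap kB$, so these values equal $+\infty$. This settles the case where (A′) fails.

If (A) fails, then (A′) fails for the dual data. By what was just proved, there are indices $n_k$ and functions $\chi_k\in\Gamma(X^*)$ with bounded domains such that $\chi_k\xrightarrow{M}\psi$ and $m^{f_{n_k}^*}_{\chi_k}(0)\to+\infty$. These values equal $+\infty$ if $f_n\equiv f$. Put $\theta_k=[\chi_k(\xi-\cdot)]^*$. Mosco's theorem gives $\theta_k\xrightarrow{M}\varphi$. Each $\theta_k$ is finite on $X$, because $\operatorname{dom}\chi_k$ is bounded. So (1.7) applies and gives

$$m^{f_{n_k}}_{\theta_k}(\xi)=-m^{f_{n_k}^*}_{\chi_k}(0),$$

as required. □

The last lemma shows that every sequence occurring in (K) is, up to a vanishing error, a sequence of proximal points.

**Lemma 2.6.** *Assume* (a). *If $n_1<n_2<\cdots$, $y_k\rightharpoonup x\in P$ and $f_{n_k}(y_k)\to f(x)$, then some proximal sequence $\{x_n\}$ satisfies $\|x_{n_k}-y_k\|\to0$.*

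*Proof of Lemma 2.6.* By the sum rule, $\xi=\eta+\zeta$ with $\eta\in\partial\varphi(x)$ and $\zeta\in\partial f(x)$. Put

$$h=\varphi-\varphi(x)-\langle\eta,\cdot-x\rangle,\qquad g_k=f_{n_k}-f(x)-\langle\zeta,\cdot-x\rangle.$$

Then $h\ge0=h(x)$ and $g_k(y_k)\to0$. Apply (1.4) to $\{f_n\}$ and $\zeta$, noting that $f^*(\zeta)=\langle\zeta,x\rangle-f(x)$. We find numbers $\varepsilon_k\in(0,1)$ tending to $0$ such that, for large $k$,

$$g_k(y_k)\le\varepsilon_k^4\quad\text{and}\quad g_k\ge-\varepsilon_k^4(1+\|\cdot\|).\tag{2.7}$$

We consider only $k$ so large that, in addition, $x$ and $y_k$ have norm at most $1/\varepsilon_k$. The set

$$T_k=\{(z,s)\in X\times\mathbb R:\|z\|\le1/\varepsilon_k,\ h(z)\le s\le1/\varepsilon_k\}$$

is nonempty, convex and weakly compact. So is $S_k=\operatorname{conv}(T_k\cup\{(y_k,-\varepsilon_k)\})$. Consequently, $h_k(y):=\inf\{s:(y,s)\in S_k\}$ defines a member of $\Gamma(X)$, and each $y\in\operatorname{dom}h_k$ has a representation

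$$(y,h_k(y))=\lambda(z,s)+(1-\lambda)(y_k,-\varepsilon_k),\qquad\lambda\in[0,1],\ (z,s)\in T_k.\tag{2.8}$$

By convexity and $h(x)=0$, this implies

$$h_k(y)\ge\lambda h(z)-\varepsilon_k\ge h\big(y+(1-\lambda)(x-y_k)\big)-\varepsilon_k.$$

As $y_k\rightharpoonup x$, condition (M1) follows for $\{h_k\}$ and $h$. Moreover, for each $u\in\operatorname{dom}h$ we have $h_k(u)\le h(u)$ when $k$ is large. Thus $h_k\xrightarrow{M}h$, and

$$\chi_k:=h_k+\varphi(x)+\langle\eta,\cdot-x\rangle\xrightarrow{M}\varphi.$$

By Lemma 2.3, the induced approximation has a proximal sequence $\{x_n\}$. Since $\chi_k+f_{n_k}-\langle\xi,\cdot\rangle=h_k+g_k+m$, the point $x_{n_k}$ minimizes $h_k+g_k$. Represent it as in (2.8). Its norm is at most $1/\varepsilon_k$, so (2.7) gives

$$-(1-\lambda)\varepsilon_k-2\varepsilon_k^3\le(h_k+g_k)(x_{n_k})\le(h_k+g_k)(y_k)\le-\varepsilon_k+\varepsilon_k^4.$$

Hence $\lambda\le3\varepsilon_k^2$, and $\|x_{n_k}-y_k\|=\lambda\|z-y_k\|\le6\varepsilon_k$. □

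*Proof of Theorem 2.1.* Lemma 2.3 shows that (a) implies (b), and (b) clearly implies (c) and (d). If (a) fails, the approximation induced by Lemma 2.5 violates (c). When $f_n\equiv f$ it also violates (d), because $P_n$ is empty whenever $m_n$ is infinite.

Now assume (a). By Lemma 2.3, every subsequence of a proximal sequence has a further subsequence satisfying the premises of (K). So (K) implies relative norm compactness. Conversely, suppose that all proximal sequences are relatively norm compact. By Lemma 2.6, so is every sequence $\{y_k\}$ as in (K), and its weak convergence is therefore strong. □

## 3. Consequences of Theorem 2.1

For a fixed kernel, condition (a) depends only on four effective domains. Call a convex set $C$ *almost solid* if $C+L$ has nonempty interior for some finite dimensional subspace $L$. This notion is closely related to the compactly epi-Lipschitzian property. Borwein, Lucet and Mordukhovich [7] characterized that property for closed convex sets by finite codimensionality and nonempty relative interior, and gave counterparts for functions and their conjugates.

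**Corollary 3.1.** *Let $f,\varphi\in\Gamma(X)$, $\xi\in X^*$ and $f_n\equiv f$. Each of the statements* (b), (c), (d) *of Theorem 2.1 holds if and only if $\operatorname{dom}f$ and $\operatorname{dom}f^*$ are almost solid and*

$$0\in\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}f),\qquad\xi\in\operatorname{int}(\operatorname{dom}\varphi^*+\operatorname{dom}f^*).\tag{3.1}$$

*Proof.* By symmetry, it suffices to show that the constant sequence $\{f\}$ is almost coercive exactly when $\operatorname{dom}f^*$ is almost solid. If $L\subset X^*$ is finite dimensional and $Y$ is its annihilator in $X$, then $\operatorname{dist}(\cdot,Y)$ is the support function of the unit ball of $L$.

Suppose that $f$ satisfies (2.1), and put $\theta=c\operatorname{dist}(\cdot,Y)$ and $L=Y^\perp$. For $\|\zeta\|\le1/c$ we have $m^f_\theta(\zeta)\ge-c$. By (1.7), $\zeta\in\operatorname{dom}f^*+\operatorname{dom}\theta^*\subset\operatorname{dom}f^*+L$.

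Conversely, let $\operatorname{dom}f^*+L$ have interior points, and let $Y$ be the annihilator of $L$. By Baire's theorem, one of the closed sets $\{f^*\le k\}+\{a\in L:\|a\|\le k\}$ contains a ball, with center $\zeta_0$ and radius $r>0$. Fenchel's inequality gives

$$\langle\zeta_0,x\rangle+r\|x\|\le f(x)+k+k\operatorname{dist}(x,Y),\qquad\forall x\in X.$$

Hence (2.1) holds with the subspace $Y\cap\ker\zeta_0$ and a large $c$. □

The function $\varphi=\|\cdot\|^2$ always satisfies (3.1). So a kernel is stable at some pair $(\varphi,\xi)$ precisely when its domain and that of its conjugate are almost solid. For example, let $f(x)=\frac12\langle Tx,x\rangle$, with $T$ a bounded positive self-adjoint operator on a Hilbert space. Then $\operatorname{dom}f^*=\operatorname{ran}T^{1/2}$, and the condition says that $T$ is Fredholm.

For Legendre kernels both domains have interior points, and we obtain the following strengthening of [8, Theorem 2.1].

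**Corollary 3.2.** *Let $f$ be Legendre, and let $\varphi\in\Gamma(X)$ satisfy $\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}f\ne\varnothing$. Suppose that $\operatorname{Prox}^f_\varphi(\xi)\ne\varnothing$ or, equivalently, that $\xi\in\operatorname{dom}\varphi^*+\operatorname{int}\operatorname{dom}f^*$. Then $\operatorname{Prox}^f_\varphi(\xi)$ is a single point $\hat x$. For every approximation, $\operatorname{Prox}^f_{\varphi_n}(\xi_n)$ is a single point $\hat x_n$ for large $n$, and*

$$\hat x_n\rightharpoonup\hat x,\qquad D^f(\hat x_n,\hat x)\to0,\qquad m^f_{\varphi_n}(\xi_n)\to m^f_\varphi(\xi).$$

*If $\xi\in\operatorname{int}\operatorname{dom}f^*$, then also $\operatorname{Env}^f_{\varphi_n}(\xi_n)\to\operatorname{Env}^f_\varphi(\xi)$. Finally, $\hat x_n\to\hat x$ strongly for every approximation if and only if $f$ is totally convex at $\hat x$.*

*Proof.* The first inclusion in (3.1) holds by hypothesis. If $x\in P$, the sum rule gives $\xi\in\partial\varphi(x)+\nabla f(x)$. Thus $\xi$ lies in the open set $\operatorname{dom}\varphi^*+\operatorname{int}\operatorname{dom}f^*$. Conversely, every $\xi$ in this set satisfies (3.1), so Corollary 3.1 gives (b), including $P\neq\varnothing$.

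The set $P$ is a convex subset of $\operatorname{dom}\partial f$ on which $f$ is affine. By strict convexity it is a singleton. The same reasoning applies to $P_n$ for large $n$, because $\operatorname{dom}\varphi_n$ then meets $\operatorname{int}\operatorname{dom}f$, by (M2). The stated limits follow from Lemma 2.3 and the continuity of $f^*$ on $\operatorname{int}\operatorname{dom}f^*$.

It remains to interpret (K). The premises of (K) imply $D^f(y_k,\hat x)\to0$. By convexity, $D^f(y,\hat x)\ge\nu_f(\hat x,t)$ whenever $\|y-\hat x\|\ge t$. So total convexity at $\hat x$ implies (K).

Conversely, suppose that $\nu_f(\hat x,t)=0$ for some $t>0$. Choose $y_k$ with $\|y_k-\hat x\|=t$, $D^f(y_k,\hat x)\to0$ and $y_k\rightharpoonup y$. Then $D^f(y,\hat x)=0$, so $\nabla f(\hat x)\in\partial f(y)$ and $y=\hat x$. It follows that $f(y_k)\to f(\hat x)$, and (K) fails. □

Under the assumptions of [8] the proximal point exists [8, Proposition 1.1]. Corollary 3.2 therefore removes both the uniform lower bound and the three alternative hypotheses of [8, Theorem 2.1]. It also dispenses with the coercivity of $f$ and the bound on $\{\varphi_n^*(\xi_n)\}$ used in [9].

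Total convexity, by contrast, cannot be weakened even in the setting of [8]. Indeed, for $\varphi=0$ and $\xi=\nabla f(x)$, the functions $\chi_k$ in Lemma 2.6 are bounded below by $-1$ and finite at $x$.

When varying kernels have a Legendre limit, the criterion reduces to pointwise convergence.

**Corollary 3.3.** *Let $f,\varphi,\xi$ be as in Corollary 3.2, and let $f_n\in\Gamma(X)$ satisfy $f_n\xrightarrow{M}f$. Statement* (b) *of Theorem 2.1 holds if and only if $f_n\to f$ pointwise on $\operatorname{int}\operatorname{dom}f$ and $f_n^*\to f^*$ pointwise on $\operatorname{int}\operatorname{dom}f^*$.*

*Proof.* We know that (3.1) holds. By symmetry, it suffices to show that $\{f_n\}$ is almost coercive exactly when $f_n^*\to f^*$ pointwise on $\operatorname{int}\operatorname{dom}f^*$.

Let $\{f_n\}$ be almost coercive and let $\zeta\in\operatorname{int}\operatorname{dom}f^*$. Lemma 2.2, applied to the constant approximation of the pair $(0,\zeta)$, gives $\limsup_n f_n^*(\zeta)\le f^*(\zeta)$. Condition (M1) for the conjugates gives the matching lower bound.

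Conversely, pointwise convergence implies that the closed sets $\{\zeta:\sup_{n\ge k}f_n^*(\zeta)\le k\}$ cover $\operatorname{int}\operatorname{dom}f^*$. One of them contains a ball, with center $\zeta_0$ and radius $r>0$. Then $f_n\ge\langle\zeta_0,\cdot\rangle+r\|\cdot\|-k$ for $n\ge k$, which yields (2.1) with $Y=\ker\zeta_0$. □

This requirement is not automatic. On $\ell^2$, the uniformly convex Legendre kernels $f_n(x)=\frac12\|x\|^2+n\,x(n)^2$ converge to $\frac12\|\cdot\|^2$ in the sense of Mosco; for (M2), set the $n$-th coordinate to zero. They do not converge at the point with $x(n)=n^{-1/2}$ when $n$ is a power of $4$ and $x(n)=0$ otherwise. Hence (b) fails for these kernels at every pair $(\varphi,\xi)$.

Finally, condition (A′) alone gives a necessary and sufficient counterpart, in reflexive spaces, to the sum theorems of [13], [2] and [11].

**Corollary 3.4.** *Let $f,f_n,\varphi\in\Gamma(X)$, with $f_n\xrightarrow{M}f$ and $\operatorname{dom}\varphi\cap\operatorname{dom}f\ne\varnothing$. Then $\varphi_n+f_n\xrightarrow{M}\varphi+f$ for every sequence $\varphi_n\xrightarrow{M}\varphi$ in $\Gamma(X)$ if and only if* (A′) *holds.*

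*Proof.* Take $\xi_n\equiv\xi=0$. If the sums always converge, then (M2) gives $\limsup_n m_n<+\infty$ for every such approximation. By Lemma 2.5, (A′) holds.

Conversely, assume (A′). The sums inherit (M1). Fix $u\in\operatorname{dom}\varphi\cap\operatorname{dom}f$. For each $k$ we have $\varphi_n+k\|\cdot-u\|\xrightarrow{M}\varphi+k\|\cdot-u\|$, and the limit has the same domain as $\varphi$. Lemma 2.3 therefore gives

$$\limsup_n\ \inf_X\big(\varphi_n+f_n+k\|\cdot-u\|\big)\le(\varphi+f)(u).$$

A diagonal choice yields $k_n\to\infty$ and $u_n\in X$ with

$$\limsup_n\big[(\varphi_n+f_n)(u_n)+k_n\|u_n-u\|\big]\le(\varphi+f)(u).$$

By (1.5), the sequence $(k_n-2C)\|u_n-u\|$ is eventually bounded above. Hence $u_n\to u$, and (M2) follows. □
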